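# How Many Snapshots Do Sparse Arrays Need? Minimax Spatio-temporal Trade-offs for Nested and Optimal Geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse arrays are usually compared by the size of their difference coarrays, and nested arrays are known to need few snapshots when the number of sources is bounded. We determine the minimax number of snapshots when the number of sources $S$, the dynamic range $\kappa$, the noise level and the super-resolution factor all vary with the number of sensors $P$. The size of the coarray does not determine the answer.

At fixed SNR, resolving sources at separation of order $1/P^2$ with a nested array takes $\Theta(\kappa^2S^2)$ snapshots for $S$ between a constant and $P^{1-\alpha}$. In general it takes $\kappa^2\min(S,P)^2$ snapshots, up to logarithmic factors. No estimator does better, and no hole-free array of comparable aperture does worse. The same holds for coprime arrays and other unions of boundedly many uniform arrays.

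In contrast, we construct a hole-free array that needs $O(\ln^2P)$ snapshots for $S\lesssim P/\ln^8P$, over any polynomial dynamic range, and $\Theta((\kappa S/P)^2\ln P)$ snapshots for $S\gtrsim P\ln P$. It is optimal among all arrays of aperture at most $P^2$, up to a factor $\ln^2P$ in the first regime and a constant in the second. Our bounds also give the dependence on noise, accuracy and clustering below the coarray Rayleigh length.

## I. Introduction

Nested and coprime arrays [2], [3] use $P$ sensors to produce $\Theta(P^2)$ consecutive correlation lags. These lags must be estimated from data, and it has long been suspected that the saving in sensors is paid for in snapshots. Sarangi, Hücümenoğlu, Rajamäki and Pal [1] challenged this view. For a bounded number of sources separated by $\Omega(1/P^2)$, they proved that Coarray ESPRIT on a nested array reaches any fixed accuracy with $O(\ln P)$ snapshots.

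Their sufficient number of snapshots is exponential in $S$ and quadratic in the dynamic range. It is also of order $P^4\ln P$ when the error must be smaller than the separation. With no converse available, one cannot tell which costs come from the analysis, which from the algorithm, and which from the array.

Other work addresses parts of this question. Asymptotic errors and Cramér–Rao bounds appear in [4], and an $O(L^{-1/2})$ error bound for $L$ snapshots and more sources than sensors appears in [5]. Eldar, Li, Musco and Musco [6] estimate a rank-$S$ Toeplitz covariance in spectral norm from a nested ruler with $\widetilde O(\min(S,P)^2)$ snapshots. Their lower bound is linear in $S$. For support recovery on a grid, the scaling $(S/P)^2$ is known for unstructured random measurement matrices [7], [8]. For filled arrays, super-resolution exponents of clustered sources are obtained in [9], [10]. To our knowledge, matching bounds on the snapshots needed for localization with a growing number of sources have not been published, either for nested arrays or for the best geometry.

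**Contributions:** Let $N\asymp P^2$ be the coarray length. Suppose that source powers lie in $[1,\kappa]$, that sources form clusters of size at most $\ell$ with separation $\tau/N$, and that accuracy $\epsilon/N$ is required. With noise power $\sigma^2$, put

$$\nu=\sigma^2/P,\qquad X=\epsilon^{-2}\tau^{-(4\ell-4)}.\tag{1}$$

Up to logarithmic factors, we prove that the minimax number of snapshots is as follows.

| Geometry | $\ln^2P\lesssim S\lesssim P/\ln^8P$ | $P\ln P\lesssim S\le N$ |
|---|---|---|
| Nested, coprime, other unions of few uniform arrays | $(\kappa S+\nu)^2X$ | $(\kappa P+\nu)^2X$ |
| Best array | $1+\nu(\nu+\tau^{2\ell-2})X$ | $(\kappa S/P+\nu)^2X$ |

The central result is the lower bound in the first row. Linear dependences among the steering vectors of nonuniform arrays are classical [12]. We show that additive structure in an array forces many disjoint near-dependences through any given direction. Their effects add, so that $S$ well-separated interferers can hide a source as effectively as noise of power $\kappa SP$.

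The second row uses two designs. One is a periodic difference-set array, whose low sidelobes are known in antenna design [13] (see also the multi-coset arrays of [14]). The other is a random array, which we use to simulate a filled array.

*Notations:* We write $e(x)=e^{2\pi ix}$ and $\mathbb T=\mathbb R/\mathbb Z$. For $x\in\mathbb T$, $|x|$ is the distance to $0$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean (or spectral) and Frobenius norms. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on the fixed parameters $\ell,r,\alpha,b,c_0$ introduced below. Throughout, $P$ is sufficiently large.

## II. Background on Sparse Arrays and Snapshot Complexity

An array is a set $\mathbb S\subset\{0,\dots,P^2\}$ of at most $P$ sensor positions, in half wavelengths. Up to translation, this includes every hole-free array with $P$ sensors. A *scene* is a finite set $\Omega=\{\omega_s\}\subset\mathbb T$ of normalized directions, together with powers $p_s$. We observe

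$$\mathbf y(t)=\sum_s x_s(t)\,\mathbf a(\omega_s)+\mathbf n(t),\qquad \mathbf a(\omega)=(e(d\omega))_{d\in\mathbb S},\qquad t=1,\dots,L.$$

Fix an integer $N$ with $c_0P^2\le N\le P^2$. Let $\ell\le S\le N$, $\kappa\ge2$, $0<\tau\le1$ and $0<\epsilon\le\tau/10$. We assume the following.

**[A1] Gaussian model.** The variables $x_s(t)\sim\mathcal{CN}(0,p_s)$ and $\mathbf n(t)\sim\mathcal{CN}(0,\sigma^2\mathbf I)$ are all independent.

**[A2] Sources.** There are at most $S$ sources, and $1\le p_s\le\kappa$.

**[A3] Clusters.** Every closed arc of length $32\ell/N$ contains at most $\ell$ sources. Distinct sources are at least $\tau/N$ apart.

**[A4] Polynomial ranges.** Each of $\kappa,\sigma,1/\sigma,1/\epsilon$ is at most $P^b$.

The case $\ell=\tau=1$ is the well-separated regime of [1], up to the constant in the separation. We denote the covariance of $\mathbf y(t)$ by $\mathbf R$ and the sample covariance by $\widehat{\mathbf R}$. The matching distance between two sets of equal size is the minimum, over bijections, of the largest displacement.

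**Definition II.1 (Snapshot complexity).** $L(\mathbb S)$ is the least $L\ge1$ for which some estimator has the following property. For every scene satisfying [A2–A3], with probability at least $2/3$, it returns a set of size $|\Omega|$ within matching distance $\epsilon/N$ of $\Omega$. The estimator may be randomized and may know $\sigma$ and the parameters of the class. We put $L^\star=\min_{\mathbb S}L(\mathbb S)$.

**Definition II.2 (Complete and structured arrays).** An array is *complete* if $\mathbb S-\mathbb S\supset\{0,\dots,N-1\}$. It is *$r$-structured* if it is covered by $r$ generalized arithmetic progressions

$$\{o+j_1s_1+\dots+j_rs_r:\ 0\le j_i<n_i\},\qquad o,s_i\in\mathbb Z,\quad n_1\cdots n_r\le rP.$$

Every union of $r$ uniform arrays is $r$-structured. In particular, nested and coprime arrays are $2$-structured. By Freiman's theorem [19], the definition also covers bounded unions of sets with bounded doubling.

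We use three standard facts.

**(F1)** If $K>1+1/\Delta$, the squared singular values of a $K$-row Vandermonde matrix with $\Delta$-separated nodes on $\mathbb T$ lie in $[K-1-1/\Delta,\ K+1/\Delta]$ [15].

**(F2)** There is a smooth (Gevrey) function $0\le\chi\le1$, supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$, with $|\widehat\chi^{(n)}(x)|\le C_ne^{-c\sqrt{|x|}}$. Expanding $\chi(t)e(M\omega t)$ in a Fourier series gives

$$\chi(d/M)\,e(d\omega)=\sum_{j\in\mathbb Z}\widehat\chi(j-M\omega)\,e(jd/M),\qquad |d|\le M/2.\tag{2}$$

Call a quantity *negligible* if it can be made at most $P^{-A}$, for any prescribed $A$, by the choice of constants. We fix $m=\lceil C\ln^2P\rceil$. The terms with $|j-M\omega|>m$ then contribute negligibly to (2) and to its first $2\ell$ derivatives, for $M\le4P^2$.

**(F3)** For covariances $\mathbf R,\mathbf R'$, put $\mathbf Z=\mathbf R^{-1/2}(\mathbf R'-\mathbf R)\mathbf R^{-1/2}$. If $\|\mathbf Z\|_F\le\frac12$, then

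$$\mathrm{KL}\big(\mathcal{CN}(0,\mathbf R')\,\|\,\mathcal{CN}(0,\mathbf R)\big)=\operatorname{tr}\mathbf Z-\ln\det(\mathbf I+\mathbf Z)\le\|\mathbf Z\|_F^2.$$

By Pinsker's inequality, two admissible scenes at matching distance greater than $2\epsilon/N$ therefore force

$$L(\mathbb S)\gtrsim\|\mathbf Z\|_F^{-2}.\tag{3}$$

When $\|\mathbf Z\|_F>\frac12$, this holds trivially.

## III. Performance Analysis with Finite Snapshots

### A. From Covariance Error to Angle Error

Define the normalized coarray steering vector and the noiseless coarray covariance by

$$\boldsymbol\phi(\omega)=N^{-1/2}(e(j\omega))_{0\le j<N},\qquad \mathbf T=\sum_sp_s\boldsymbol\phi(\omega_s)\boldsymbol\phi(\omega_s)^H.$$

The next lemma uses products of interpolating polynomials, in the spirit of [11]. Its constants do not depend on $S$.

**Lemma 1.** Assume [A2–A3].

(a) For each source there is $\mathbf v_s$ with $\mathbf T\mathbf v_s=\boldsymbol\phi(\omega_s)$, $\mathbf v_s^H\mathbf T\mathbf v_s\le1$ and $\|\mathbf v_s\|\lesssim\tau^{1-\ell}$.

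(b) If $\operatorname{dist}(\omega,\Omega)>\epsilon/N$, there is $\mathbf u$ with $\mathbf T\mathbf u=0$, $\|\mathbf u\|\lesssim1$ and $|\mathbf u^H\boldsymbol\phi(\omega)|\gtrsim\epsilon\tau^{\ell-1}$.

These vectors are supported on the coordinates $j\le N/2$.

*Proof.* Fix $\omega$. Call a source *near* if it is within $16\ell/N$ of $\omega$. There are at most $\ell$ near sources. List the others in circular order starting from $\omega$, and color them cyclically with $\ell$ colors. By [A3], each color class together with $\omega$ is $16\ell/N$-separated.

Let $K=\lfloor N/(4\ell)\rfloor$. By (F1), for each color $i$ there is a polynomial $f_i(x)=\sum_{0\le j<K}f_{ij}e(jx)$ that vanishes on that class and satisfies $f_i(\omega)=1$ and $\|f_i\|_{L^2}^2\le2/K$. In particular $\|f_i\|_\infty\le\sqrt2$. With $h=\lfloor N/(32\ell)\rfloor$, set

$$f(x)=\prod_{i=1}^{\ell}f_i(x)\prod_{t\text{ near}}\big(1-e(h(x-t))\big).$$

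This polynomial vanishes on $\Omega$, has degree at most $N/2$, and satisfies $\|f\|_{L^2}\lesssim N^{-1/2}$. Since $h|\omega-t|\le\frac12$ for near $t$,

$$|f(\omega)|\gtrsim\prod_{t\text{ near}}N|\omega-t|.$$

Define $\mathbf u$ by $\mathbf u^H\boldsymbol\phi(x)=f(x)$, so that $\|\mathbf u\|\lesssim1$. Every source except possibly the closest is at least $\tau/(2N)$ from $\omega$. This proves (b).

For (a), apply the construction to $\omega=\omega_s$ and $\Omega\setminus\{\omega_s\}$. Now $|f(\omega_s)|\gtrsim\tau^{\ell-1}$. Rescale the vector so that $\boldsymbol\phi(\omega_s)^H\mathbf v_s=1/p_s$. ∎

**Proposition 1.** From any $\widehat{\mathbf T}$ with $\|\widehat{\mathbf T}-\mathbf T\|\le\zeta:=cX^{-1/2}$, one can recover $\Omega$ within matching distance $\epsilon/N$.

*Proof.* Let $B=C\tau^{1-\ell}$. Accept $\omega$ if $\|\boldsymbol\phi(\omega)-\widehat{\mathbf T}\mathbf v\|\le\zeta B$ for some $\|\mathbf v\|\le B$. By Lemma 1(a), every source is accepted.

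If $\omega$ is accepted and $\mathbf T\mathbf u=0$, then $|\mathbf u^H\boldsymbol\phi(\omega)|\le2\zeta B\|\mathbf u\|$. For small $c$, Lemma 1(b) forces $\operatorname{dist}(\omega,\Omega)\le\epsilon/N$. The accepted points therefore form one group per source, with diameters at most $\tau/(5N)$ and gaps at least $4\tau/(5N)$. Return one point from each group. ∎

### B. Arbitrary Complete Arrays

As in [1], [6], we control a Toeplitz error through its spectral function.

**Lemma 2.** Let $\sum_h\widehat t_h\,e(-h\theta)=\operatorname{tr}(\boldsymbol\Lambda_\theta\widehat{\mathbf R})$ have degree at most $P^2$ in $\theta$, and suppose $\|\mathbf R^{1/2}\boldsymbol\Lambda_\theta\mathbf R^{1/2}\|_F\le V$ for all $\theta$. If $L\ge\ln P$, then with probability at least $2/3$ the matrix $(\widehat t_{j-k})_{0\le j,k<N}$ is within $CV\sqrt{\ln P/L}$ of its mean in spectral norm.

*Proof.* By the Hanson–Wright inequality, the spectral function at a fixed $\theta$ deviates from its mean by more than $Vx$ with probability at most $4e^{-cL\min(x,x^2)}$. Take a union bound over $8P^2$ equally spaced points. By Bernstein's inequality for trigonometric polynomials, the supremum of the deviation is at most twice its maximum on this grid. That supremum bounds the norm of the Toeplitz error. ∎

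**Theorem 1.** Every complete array satisfies

$$L(\mathbb S)\lesssim(\kappa S+\sigma^2)^2X\qquad\text{and}\qquad L(\mathbb S)\lesssim\big(\kappa\min(S,P)+\nu\big)^2X\ln P.$$

*Proof.* For each $|h|<N$, let $\widehat t_h$ be one entry of $\widehat{\mathbf R}$ at lag $h$. Then $\widehat{\mathbf T}=N^{-1}[(\widehat t_{j-k})-\sigma^2\mathbf I]$ is unbiased for $\mathbf T$. Each $\widehat t_h$ has variance at most $(\kappa S+\sigma^2)^2/L$. Summing over diagonals gives

$$\mathbb E\|\widehat{\mathbf T}-\mathbf T\|\le2(\kappa S+\sigma^2)/\sqrt L.$$

Markov's inequality and Proposition 1 give the first bound.

For the second, the coloring in Lemma 1 splits $\Omega$ into at most $2\ell$ sets that are $16\ell/N$-separated. By (F1) and the trace bound, $\|\mathbf R\|\lesssim\kappa\min(SP,P^2)+\sigma^2$. Apply Lemma 2 with $V=\sqrt{2N}\|\mathbf R\|$, and then Proposition 1. ∎

### C. Difference-Set Arrays

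For the rest of this section, assume $N\le P^2/2500$. Translating an array does not change the law of its data, so we allow negative positions.

Choose a prime $q\in[\sqrt N,2\sqrt N]$ and put $n=q^2+q+1$. Singer [16] constructed $q+1$ residues modulo $n$ whose differences represent each nonzero residue exactly once. Let $\mathbb D\subset\mathbb Z$ be their periodic extension, and define

$$\mathbb S_{\rm ds}=\mathbb D\cap(-3n,3n).$$

This array has at most $6(q+1)$ sensors.

**Theorem 2.** For all $S\le N$,

$$L(\mathbb S_{\rm ds})\lesssim\big(\kappa+\kappa S/P+\nu\big)^2X\ln P.$$

*Proof.* We correlate two tapered beams, as in product processing [3]. Let $g_1(x)=(1-|x|/n)_+$ and $g_2(x)=\sum_{|i|\le2}g_1(x-in)$. Put $\mathbf g_{i,\theta}=(g_i(d)e(d\theta))_{d\in\mathbb S_{\rm ds}}$, and define $\widehat t_h$ by

$$\sum_h\widehat t_h\,e(-h\theta)=\mathbf g_{2,\theta}^H\widehat{\mathbf R}\,\mathbf g_{1,\theta}.$$

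For $0<|h|<N$, the integers $d$ with $d,d+h\in\mathbb D$ form one residue class. The values of $g_1$ on this class sum to $1$, and $g_2=1$ on $[-2n,2n]$. Hence the mean of $N^{-1}(\widehat t_{j-k})$ is $\mathbf T$ plus a multiple of the identity.

By [A3], there are fewer than $N$ sources, so $\mathbf T$ is singular. Take the Hermitian part of the estimate and subtract its least eigenvalue times $\mathbf I$. This estimates $\mathbf T$ with at most twice the error.

It remains to bound the power of the beams. The Fejér kernel $F(\xi)=\sum_xg_1(x)e(x\xi)$ satisfies

$$0\le F(\xi)\le n\min\big(1,(2n|\xi|)^{-2}\big),\qquad\sum_{j\bmod n}F(\xi-j/n)=n.$$

The Fourier coefficients $D_j=\sum_{d\in\mathbb D\cap[0,n)}e(jd/n)$ satisfy $D_0=q+1$, and $|D_j|=\sqrt q$ for $j\not\equiv0$ by the difference property. Therefore

$$\Big|\sum_{d\in\mathbb D}g_1(d)e(d\xi)\Big|=\frac1n\Big|\sum_{j\bmod n}D_jF(\xi-j/n)\Big|\le\sqrt q+(q+1)\min\big(1,(2n|\xi|)^{-2}\big).$$

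By periodicity, the corresponding sum for $g_2$ is at most five times as large. Summing squares over the sources and using [A3], we obtain

$$\mathbf g_{i,\theta}^H\mathbf R\,\mathbf g_{i,\theta}\lesssim\kappa Sq+\kappa q^2+\sigma^2q\qquad(i=1,2).$$

Thus Lemma 2 applies to $\boldsymbol\Lambda_\theta=\mathbf g_{1,\theta}\mathbf g_{2,\theta}^H$ with $V\lesssim N(\kappa+\kappa S/P+\nu)$. Proposition 1 completes the proof. ∎

### D. Removing the Dynamic Range

With somewhat fewer sources than sensors, the dependence on $\kappa$ can be removed.

**Theorem 3.** There is an array $\mathbb S_{\rm rand}\subset(-2N,2N]$ with at most $P/2$ sensors such that, for $S\le cP/\ln^8P$,

$$L(\mathbb S_{\rm rand})\lesssim\big(1+\nu(\nu+\tau^{2\ell-2})X\big)\ln^2P.$$

*Proof.* See Appendix A. ∎

The array is found by a random choice, but one fixed array serves all scenes.

## IV. A Closer Look at the Role of Array Geometry

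### A. Two Nearly Indistinguishable Clusters

The following moment-matching construction is of the kind used in [9].

**Lemma 3.** There are $w\asymp1/N$, with $w>128\ell/N$, and two admissible scenes of $\ell$ sources in $[0,w/4]$, at matching distance $3\epsilon/N$, with the following property. Add the same further sources, if any, to both. Let $\mathbf R,\mathbf R'$ be the resulting covariances on any array, and define $\mathbf Z$ as in (F3).

(a) If $\|\mathbf R^{-1/2}\mathbf a^{(n)}(\theta)\|^2\lesssim\lambda N^{2n}$ for $\theta\in[0,w/4]$ and $0\le n<2\ell$, then $\|\mathbf Z\|_F^2\lesssim\lambda^2/X$.

(b) In all cases, $\|\mathbf Z\|_F\lesssim\eta+\eta^2$, where $\eta=\epsilon\tau^{\ell-1}/\sqrt\nu$.

The same holds for any translate of the arc and the two clusters.

*Proof.* Start with nodes $1,\dots,\ell$, each of weight $3/2$. The map from nodes and weights to the moments of orders $0,\dots,2\ell-1$ has a nonsingular Jacobian, namely a confluent Vandermonde matrix with rescaled columns. So there is a smooth curve through this point, with nonzero velocity, along which the moments up to order $2\ell-2$ are constant. Some node has nonzero velocity, since otherwise the first $\ell$ moments would force the weights to have zero velocity too.

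Hence, for every sufficiently small $x>0$, we can preserve these moments while moving the nodes by a maximum of exactly $x$ and the weights by $O(x)$. Take $x=3\epsilon/(D\tau)$ for a large constant $D$, and scale the nodes by $D\tau/N$. This gives the two scenes. Denote their power measures by $\mu$ and $\mu'$.

(a) We have $\mathbf Z=\int\mathbf F\,d(\mu'-\mu)$, where $\mathbf F=\mathbf R^{-1/2}\mathbf a\mathbf a^H\mathbf R^{-1/2}$. By Leibniz's rule, $\|\mathbf F^{(2\ell-1)}\|_F\lesssim\lambda N^{2\ell-1}$. Subtracting the Taylor polynomial of degree $2\ell-2$ at $0$ does not change the integral. On the cluster, the remainder is $O(\lambda\tau^{2\ell-1})$ and its derivative is $O(\lambda N\tau^{2\ell-2})$. Therefore

$$\|\mathbf Z\|_F\lesssim x\lambda\tau^{2\ell-1}\lesssim\lambda X^{-1/2}.$$

(b) Write $\mathbf a=\mathbf p+\mathbf r$, where $\mathbf p$ is the Lagrange interpolant of degree less than $\ell$ at the nodes of $\mu$. Moment matching gives $\int\mathbf p\mathbf p^Hd(\mu'-\mu)=0$, and $\mathbf r$ vanishes at the nodes of $\mu$.

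At a node of $\mu'$, the interpolation error is $O(\sqrt P\,\epsilon\tau^{\ell-1})$, so $\|\mathbf R^{-1/2}\mathbf r\|\lesssim\eta$. The Lagrange coefficients there are bounded, and $\|\mathbf R^{-1/2}\mathbf a\|\le1$ at each node of $\mu$. Thus $\|\mathbf R^{-1/2}\mathbf p\|\lesssim1$. Expanding $\mathbf a\mathbf a^H$ proves the claim. ∎

### B. Structured Arrays

Consider first a coprime array, whose positions are multiples of $M_1$ or of $M_2$. On this array, $(1-e(d/M_1))(1-e(d/M_2))=0$. Consequently,

$$\mathbf a(\theta)=\mathbf a(\theta+\tfrac1{M_1})+\mathbf a(\theta+\tfrac1{M_2})-\mathbf a(\theta+\tfrac1{M_1}+\tfrac1{M_2}).$$

The next lemma finds many disjoint approximate relations of this kind on every structured array.

**Lemma 4 (Masking).** Let $\mathbb S$ be $r$-structured. Let $h\ge1$ be an integer, $J=(2h+1)^r$ and $0<\rho\le1/(2\pi)$. Consider a list of $G\le c\rho^rP/J^2$ directions, with repetitions allowed.

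There is a set of at most $GJ$ interferers of power $\kappa$, more than $w$ from one another and from $0$ and $\frac12$, with the following property. In every scene containing them, a direction $\theta$ that occurs $k\ge1$ times in the list satisfies

$$\|\mathbf R^{-1/2}\mathbf a(\theta)\|\le\sqrt{\frac{J}{\kappa k}}+\frac{\sqrt P\,J(\pi\rho)^{2h}}{\sigma}.\tag{4}$$

*Proof.* For the $l$-th progression, with origin $o_l$, steps $s_i$ and lengths $n_i$, define

$$\mathcal B_l=\{\beta\in\mathbb T:\ |\beta s_i|\le\rho/(rn_i)\text{ for }1\le i\le r\}.$$

By averaging, some box in $\mathbb T^r$ with side lengths $\rho/(rn_i)$ has a preimage under $\beta\mapsto(\beta s_i)_i$ of measure at least its volume. Subtracting one point of this preimage moves it into $\mathcal B_l$. Hence $\mathcal B_l$ has measure at least $(\rho/r)^r/(rP)$.

*One relation.* For $\beta_l\in\mathcal B_l$, let

$$H(d)=\prod_{l=1}^r4^h\binom{2h}{h}^{-1}\sin^{2h}\!\big(\pi\beta_l(d-o_l)\big)=\sum_{\mathbf j\in\{-h,\dots,h\}^r}H_{\mathbf j}\,e(\langle\mathbf j,\boldsymbol\beta\rangle d).$$

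The binomial expansion gives $H_{\mathbf 0}=1$ and $|H_{\mathbf j}|\le1$. Each factor is at most $2h+1$ everywhere, and at most $(2h+1)(\pi\rho)^{2h}$ on its own progression. Thus $|H|\le J(\pi\rho)^{2h}$ on $\mathbb S$, and

$$\Big\|\mathbf a(\theta)+\sum_{\mathbf j\ne\mathbf 0}H_{\mathbf j}\,\mathbf a(\theta+\langle\mathbf j,\boldsymbol\beta\rangle)\Big\|\le\sqrt P\,J(\pi\rho)^{2h}.\tag{5}$$

*Separation.* Go through the list. For each entry $\theta$, draw the $\beta_l$ independently and uniformly from the $\mathcal B_l$. Place interferers at $\theta+\langle\mathbf j,\boldsymbol\beta\rangle$ for $\mathbf j\ne\mathbf 0$.

At each step, separation requires avoiding at most $2GJ^2$ events of the form $|\langle\mathbf j,\boldsymbol\beta\rangle-x|\le w$, with $x$ fixed and $\mathbf j$ a nonzero integer vector. Condition on all the $\beta_l$ except one with $j_l\ne0$. The bad values of that variable have Lebesgue measure $2w$. Each event therefore has probability $O(wP/\rho^r)=O(1/(\rho^rP))$. For small $c$, some choice avoids them all.

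*Averaging.* Average the $k$ relations (5) that belong to $\theta$. They involve disjoint sets of interferers. So $\mathbf a(\theta)=\mathbf A\mathbf c+\mathbf r$, where $\mathbf A$ is the steering matrix of the interferers, $\|\mathbf c\|^2\le J/k$, and $\|\mathbf r\|$ is at most the right side of (5). Since $\mathbf R\succeq\kappa\mathbf A\mathbf A^H+\sigma^2\mathbf I$, inequality (4) follows. ∎

**Theorem 4.** Let $\mathbb S$ be $r$-structured, and fix $0<\alpha<1$.

(a) If $C\le S\le P^{1-\alpha}$, then $L(\mathbb S)\gtrsim\kappa^2S^2$.

(b) If $C\ln^2P\le S\le P^{1-\alpha}$, then $L(\mathbb S)\gtrsim(\kappa S+\nu)^2X$.

(c) If $\sqrt P\le S\le N$, then $L(\mathbb S)\gtrsim(\kappa\min(S,P)+\nu)^2X/\ln^{6r}P$.

*Proof.* For (a) and (b), take $\rho=P^{-\alpha/(2r)}$, a large constant $h$, and $k=\lfloor S/(8J)\rfloor$. For (c), take $\rho=1/(2\pi)$, $h=\lceil C\ln P\rceil$ and $k=\lfloor c\min(S,P)/J^2\rfloor$.

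In both cases Lemma 4 applies to lists of length at most $7k$, and it uses at most $S-\ell$ interferers. By [A4], the last term in (4) is negligible. Put $\lambda=J/(\kappa k)$.

For (a), list each of $0$ and $\frac12$ exactly $k$ times. Add a source of power $1$ either at $0$ or at $\frac12$. By (4), the two scenes have $\|\mathbf Z\|_F\lesssim\lambda\asymp1/(\kappa S)$. Now apply (3).

For (b) and (c), we have $k\ge m$. Let $M=4P^2$. For each $|j|\le m$, list $j/M$ exactly $\lceil k/(1+j^2)\rceil$ times. The list has length at most $4k+2m+1\le7k$.

Since $\chi(d/M)=1$ on $\mathbb S$, we can differentiate (2) and apply (4). For $\theta\in[0,w/4]$ and $n<2\ell$, this gives

$$N^{-n}\|\mathbf R^{-1/2}\mathbf a^{(n)}(\theta)\|\lesssim\sum_{|j|\le m}e^{-c\sqrt{|j|}}\sqrt{\lambda(1+j^2)}+\frac{\sqrt P}{\sigma}\sum_{|j|>m}e^{-c\sqrt{|j|}}\lesssim\sqrt\lambda.$$

Add either cluster of Lemma 3 to the interferers. Both resulting scenes satisfy [A2–A3], so Lemma 3(a) and (3) give $L(\mathbb S)\gtrsim X/\lambda^2$. Here $1/\lambda\asymp\kappa S$ in case (b), and $1/\lambda\asymp\kappa\min(S,P)/\ln^{3r}P$ in case (c).

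Finally, on every array we have $\|\mathbf a^{(n)}\|^2\lesssim PN^{2n}$ and $\mathbf R\succeq\sigma^2\mathbf I$. Lemma 3(a) with $\lambda=1/\nu$ gives

$$L(\mathbb S)\gtrsim\nu^2X.\tag{6}$$

Combining the two bounds proves (b) and (c). ∎

### C. Arbitrary Arrays

**Theorem 5.** Every array satisfies

$$L(\mathbb S)\gtrsim1+\nu(\nu+\tau^{2\ell-2})X.$$

If $CP\ln P\le S\le N$, every array also satisfies

$$L(\mathbb S)\gtrsim(\kappa S/P+\nu)^2X\ln P.$$

*Proof.* Lemma 3(b) and (3) give $L(\mathbb S)\gtrsim\eta^{-2}=\nu\tau^{2\ell-2}X$ when $\eta\le1$. The same inequality is trivial when $\eta>1$. Together with (6) and $L\ge1$, this proves the first claim. The second is proved in Appendix B. ∎

**Corollary 1 (Nested arrays).** Let $\mathbb S$ be complete and $r$-structured. If $C\ln^2P\le S\le P^{1-\alpha}$ and $\sigma^2\le\kappa S$, then

$$L(\mathbb S)\asymp\kappa^2S^2X.$$

When $X$ is bounded, this holds already for $C\le S\le P^{1-\alpha}$. For all $C\ln^2P\le S\le N$ and all noise levels in [A4], $L(\mathbb S)$ equals $(\kappa\min(S,P)+\nu)^2X$ up to logarithmic factors. To the same precision, no complete array needs more snapshots.

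*Proof.* Combine Theorems 1 and 4. ∎

**Corollary 2 (Optimal arrays).** Let $N\le P^2/2500$. There is one hole-free array $\mathbb S^\star$ with the following properties.

(a) If $S\le cP/\ln^8P$, then both $L^\star$ and $L(\mathbb S^\star)$ equal $1+\nu(\nu+\tau^{2\ell-2})X$ up to a factor $O(\ln^2P)$.

(b) If $CP\ln P\le S\le N$, then $L^\star\asymp L(\mathbb S^\star)\asymp(\kappa S/P+\nu)^2X\ln P$.

*Proof.* Both $\mathbb S_{\rm ds}$ and $\mathbb S_{\rm rand}$ have aperture less than $25N$. Translate them into the span of the nested array with $\lceil5\sqrt N\rceil$ sensors on each level. The union of the three arrays is hole-free and has at most $22\sqrt N+8+P/2\le P$ sensors. Apply Theorems 2, 3 and 5. ∎

### D. The Myth of Large Snapshots Revisited

**Number of sources:** Take $\ell=\tau=\sigma=1$, $\kappa=2$, $\epsilon=1/10$ and $S=P$. A nested array then needs $P^2$ snapshots up to logarithmic factors, whatever the estimator. The explicit array $\mathbb S_{\rm ds}$ needs $O(\ln P)$. The belief examined in [1] is therefore correct for nested arrays in the worst case once $S\approx P$, and false for sparse arrays in general.

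**Effect of dynamic range:** The factor $\kappa^2$ in [1] cannot be removed by a better algorithm. By Theorem 4(a), a nested array incurs it with a bounded number of interferers. The best array avoids it up to $P/\operatorname{polylog}P$ sources, and every array incurs it beyond $CP\ln P$ sources.

**Saturation:** Theorem 4 remains valid down to $\sigma=P^{-b}$. Raising the SNR by any fixed power of $P$ therefore does not remove the interference floor of a structured array, even when $S\ll P$. For $\mathbb S^\star$, the term containing $X$ in Corollary 2(a) decreases with the noise power.

## V. Conclusion

We have determined how the snapshot requirement of a sparse array depends on the number of sources, their dynamic range, the noise, and the required resolution. Among complete arrays, additive structure gives the worst possible requirement in the ranges of Corollary 1. A combination of difference-set and random designs gives the best.

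These are worst-case results, and they do not say that nested arrays perform poorly on typical scenes. The upper bounds use the estimators above rather than Coarray ESPRIT, and constants have not been optimized. Apart from the stated logarithmic gaps, it remains open where in the window $P/\ln^8P\lesssim S\lesssim P\ln P$ the dynamic range starts to affect $L^\star$.

## Appendix A. Proof of Theorem 3

We use the following theorem of Rudelson and Vershynin [17]. Suppose $C\delta^{-2}k\ln^4M\le n\le M$, and include each element of $\mathbb Z_M$ in a set $D$ independently with probability $n/M$. Let

$$\boldsymbol\Phi=n^{-1/2}(e(jd/M))_{d\in D,\ j\in\mathbb Z_M}.$$

Then, with probability at least $1/2$, $\|\boldsymbol\Phi_I^H\boldsymbol\Phi_I-\mathbf I\|\le\delta$ for every set $I$ of at most $k$ columns.

Take $M=4N$, $n=P/4$, $\delta^2=1/(2000m)$ and $k=8m\lfloor cP/\ln^8P\rfloor$. Fix such a set with $|D|\le P/2$, represented in $(-2N,2N]$. This is $\mathbb S_{\rm rand}$.

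**Step 1: Reduction to a grid.** Multiply the output of sensor $d$ by $\chi(d/M)$, add independent noise to restore the noise variance to $\sigma^2$, and divide by $\sqrt n$. By (2), each snapshot becomes

$$\boldsymbol\Phi\boldsymbol\xi+\mathcal{CN}(0,4\nu\mathbf I),\qquad\boldsymbol\xi=\sum_sx_s\mathbf c(\omega_s),\qquad c_j(\omega)=\sum_{i\equiv j\ (\mathrm{mod}\ M)}\widehat\chi(i-M\omega).$$

For the analysis, replace $c_j(\omega)$ by zero whenever $j$ is more than $m$ from $M\omega$ modulo $M$. Conditionally on the waveforms, this shifts a Gaussian mean by a negligible amount. We use polynomially many snapshots, so by [A4] the law of the data changes negligibly in total variation.

Now $\boldsymbol\xi$ is supported on the set $I^*$ of indices within $m$ of some $M\omega_s$. Coordinates more than $2m$ apart are uncorrelated. Put $\pi_j=\mathbb E|\xi_j|^2\le C\kappa S$.

Before truncation, Parseval's identity gives $\sum_j|c_j|^2\ge\frac12$, while $\sum_j|c_j|\lesssim1$. So each source has an index $j$ within $m$ of $M\omega_s$ with $\pi_j\ge c_1$, for a constant $c_1>0$.

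**Step 2: Finding the occupied indices.** We maintain a set $I\subset I^*$ and a level $t$ such that $\pi_j\le t$ for all $j\notin I$. Start with $I=\emptyset$ and $t=C\kappa S$.

For $j\notin I$, fit each snapshot by least squares on the columns $I\cup\{j\}$. The fitted coefficient at $j$ is $\xi_j$, plus leakage from the other coordinates outside $I$, plus independent noise of known variance at most $8\nu$.

The leakage is a linear form of norm at most $\delta/(1-\delta)\le2\delta$. The coordinates it involves have a banded covariance of norm at most $(4m+1)t$. Its variance is therefore at most $20\delta^2mt=t/100$.

It follows that the noiseless part of the fitted coefficient has variance at most $1.21t$. This variance is at least $0.36t$ if $\pi_j>t/2$, and at most $0.01t$ if $j\notin I^*$.

While $t\ge c_1$, a fresh batch of $C(1+\nu)^2\ln P$ snapshots estimates all these variances within $t/20$, with probability at least $1-1/P$. Add to $I$ every index whose estimate exceeds $t/5$, and halve $t$. This preserves the invariant.

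After $O(\ln P)$ rounds we have $t<c_1$, so $I$ contains an index within $m$ of each $M\omega_s$. The set $I'=I+[-2m,2m]$ then contains $I^*$ and has at most $(6m+1)S\le k$ elements.

**Step 3: Simulating a filled array.** On a fresh snapshot, least squares on $I'$ returns $\boldsymbol\xi$ plus Gaussian noise of known covariance at most $8\nu\mathbf I$. Add independent noise to make this covariance exactly $8\nu\mathbf I$ on $\mathbb C^M$.

Next apply the matrix $N^{-1/2}(e(jd/M))_{0\le d<N,\ j\in\mathbb Z_M}$, whose rows are orthogonal with squared norm $4$. By (2), and again up to negligible total variation, we obtain independent samples from

$$\mathcal{CN}(0,\mathbf Q),\qquad\mathbf Q=\mathbf T+32\nu\mathbf I.$$

Let $\widehat{\mathbf Q}$ be the sample covariance of $L'$ such samples. Write $\|\mathbf u\|_{\mathbf Q}^2=\mathbf u^H\mathbf Q\mathbf u$, and similarly for $\widehat{\mathbf Q}$.

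**Step 4: A local version of Proposition 1.** For $\omega\in\mathbb T$, let $\mathcal U_\omega$ be the span of the orthonormal vectors $\boldsymbol\phi(i/N)$ with $|i/N-\omega|\le m/N$. There are $O(N)$ such subspaces, each of dimension at most $2m+1$.

Suppose $L'\ge Cm$. Apply the usual Gaussian sample covariance bound on each subspace after whitening, and take a union bound. With probability at least $0.9$,

$$|\mathbf u^H(\widehat{\mathbf Q}-\mathbf Q)\mathbf v|\le\zeta\|\mathbf u\|_{\mathbf Q}\|\mathbf v\|_{\mathbf Q},\qquad\zeta=C\sqrt{m/L'}\le\tfrac12,\tag{7}$$

for all $\omega$ and all $\mathbf u,\mathbf v\in\mathcal U_\omega$.

The vectors of Lemma 1 can be chosen negligibly close to $\mathcal U_\omega$, with $\omega=\omega_s$ in part (a). To see this, multiply the polynomial $f$ in that proof by

$$\psi(x)=\Big(\frac1{K'}\sum_{j=0}^{K'-1}e(j(x-\omega))\Big)^{m'},\qquad m'=\lfloor m/8\rfloor,\quad K'=\lfloor N/(2m')\rfloor.$$

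The product has degree less than $N$. Since $|\psi|\le1$ and $\psi(\omega)=1$, properties (a) and (b) are preserved. Moreover, $|\psi(x)|\le2^{-m'}$ for $|x-\omega|>m/N$. The coordinates $f\psi(i/N)$ outside $\mathcal U_\omega$ are therefore negligible.

Let $B^2=C(1+\nu\tau^{2-2\ell})$. Accept $\omega$ if some $\mathbf v\in\mathcal U_\omega$ satisfies $\|\mathbf v\|_{\widehat{\mathbf Q}}\le2B$ and

$$\big|\mathbf u^H\big(\boldsymbol\phi(\omega)-(\widehat{\mathbf Q}-32\nu\mathbf I)\mathbf v\big)\big|\le2\zeta B\|\mathbf u\|_{\widehat{\mathbf Q}}\qquad\text{for all }\mathbf u\in\mathcal U_\omega.$$

For a source $\omega_s$, let $\mathbf v$ be the projection of $\mathbf v_s$ onto $\mathcal U_{\omega_s}$. Then $\|\mathbf v\|_{\mathbf Q}\le B$, and $\mathbf T\mathbf v-\boldsymbol\phi(\omega_s)$ is negligible. By (7), $\|\mathbf u\|_{\mathbf Q}\le\sqrt2\|\mathbf u\|_{\widehat{\mathbf Q}}$ on this subspace, and the source is accepted. The negligible term is absorbed because $\mathbf Q\succeq32\nu\mathbf I$, and $1/\nu$ and $1/\zeta$ are polynomially bounded.

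Conversely, suppose that $\omega$ is accepted and $\operatorname{dist}(\omega,\Omega)>\epsilon/N$. Let $\mathbf u$ be the projection onto $\mathcal U_\omega$ of the vector from Lemma 1(b). Then $\|\mathbf T^{1/2}\mathbf u\|$ is negligible and $\|\mathbf u\|_{\mathbf Q}\lesssim\sqrt\nu$. Acceptance and (7) imply

$$\epsilon\tau^{\ell-1}\lesssim|\mathbf u^H\boldsymbol\phi(\omega)|\lesssim\zeta B\|\mathbf u\|_{\mathbf Q}+B\|\mathbf T^{1/2}\mathbf u\|\lesssim\zeta B\sqrt\nu.$$

This is impossible for $L'=\lceil Cm(1+\nu(\nu+\tau^{2\ell-2})X)\rceil$ with $C$ large. Group the accepted points as in Proposition 1.

Step 2 used $O((1+\nu)^2\ln^2P)$ snapshots, which is $O(L')$ because $X\ge1$. The total failure probability is less than $1/3$. ∎

## Appendix B. Proof of the Second Bound in Theorem 5

Adding sensors can only help, so assume $|\mathbb S|=P$. Let $n=\lfloor cS\rfloor$. With suitable constants,

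$$(\ell+1)n\le S,\qquad32nw\le1,\qquad n\ge12P\ln(2P).$$

We first choose $w$-separated directions $\omega_1,\dots,\omega_n$ whose steering vectors are nearly isotropic. We use a trace-exponential potential, as in [18]. Put $\mathbf G_k=\sum_{i\le k}\mathbf a(\omega_i)\mathbf a(\omega_i)^H$ and

$$\Psi_k=\operatorname{tr}e^{(\mathbf G_k-3k\mathbf I)/P}+\operatorname{tr}e^{(k\mathbf I/3-\mathbf G_k)/P}.$$

We maintain $\Psi_k\le\Psi_0=2P$. This implies

$$\big(k/3-P\ln(2P)\big)\mathbf I\preceq\mathbf G_k\preceq4n\mathbf I.\tag{8}$$

Let $\mathcal F$ be the set of directions within $w$ of those already chosen. Its measure is at most $1/4$. Shifting all directions by the same amount conjugates $\mathbf G_k$ by a diagonal unitary matrix. Hence

$$\int_{\mathcal F}\mathbf a\mathbf a^H\preceq2w\|\mathbf G_k\|\mathbf I\preceq\tfrac14\mathbf I.$$

Since $\int_{\mathbb T}\mathbf a\mathbf a^H=\mathbf I$, a uniformly random direction outside $\mathcal F$ satisfies $\frac34\mathbf I\preceq\mathbb E\,\mathbf a\mathbf a^H\preceq\frac43\mathbf I$. Also, $e^{\pm\mathbf a\mathbf a^H/P}=\mathbf I+(e^{\pm1}-1)\mathbf a\mathbf a^H/P$. Therefore

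$$\mathbb E\,e^{\mathbf a\mathbf a^H/P}\preceq e^{3/P}\mathbf I,\qquad\mathbb E\,e^{-\mathbf a\mathbf a^H/P}\preceq e^{-1/(3P)}\mathbf I.$$

The Golden–Thompson inequality gives $\mathbb E\Psi_{k+1}\le\Psi_k$, so a suitable $\omega_{k+1}$ exists. At the end, (8) gives $\mathbf G_n\succeq(n/4)\mathbf I$.

Place a source of power $\kappa$ at each $\omega_i$. For each $i$, also place a copy of the first cluster of Lemma 3, translated by $\omega_i+w/2$. Call this scene $0$. Obtain scene $i$ by replacing the $i$-th cluster with the second cluster of Lemma 3. All these scenes satisfy [A2–A3], and their pairwise matching distances exceed $2\epsilon/N$.

The covariance of scene $0$ is at least $(\kappa n/4+\sigma^2)\mathbf I$. So Lemma 3(a) applies with

$$\lambda=\frac{P}{\kappa n/4+\sigma^2}\asymp\frac1{\kappa S/P+\nu}\lesssim\frac1{\ln P}.$$

By (F3), the divergence of $L$ snapshots of scene $i$ from $L$ snapshots of scene $0$ is $O(L\lambda^2/X)$. A successful estimator identifies $i\in\{1,\dots,n\}$ with probability at least $2/3$. Fano's inequality therefore gives $L\lambda^2/X\gtrsim\ln n\asymp\ln P$. ∎
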